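**Research Article**

Claude

*Autonomous unpublished manuscript*

# Approximate Proximal Point Algorithms with Unbounded Errors and the Exact Error Threshold for Deterministic Methods in Infinite-Dimensional Hilbert Spaces

Let $T$ be a maximal monotone operator on a real Hilbert space $H$ with $T^{-1}0\ne\emptyset$. Suppose that step $n$ of an algorithm returns $\bar x_n$ with $x_n+e_n\in\bar x_n+\beta_nT\bar x_n$, where $\beta_n>0$ and $\|e_n\|\le\varepsilon_n$. Given $u,y_0\in H$ and $\{\alpha_n\}\subset(0,1]$, put $x_n=y_n+\alpha_n^{-1}(u-y_n)$ and $y_{n+1}=(1-\alpha_n)y_n+\alpha_n\bar x_n$. If $\sum\alpha_n=\infty$, $\alpha_n\beta_n\to\infty$, and $\alpha_n\varepsilon_n^2\to0$, then $\{y_n\}$ converges strongly to the zero of $T$ nearest to $u$. Hence, whenever $\beta_n\to\infty$, suitable $\alpha_n$ allow all bounded error sequences and some unbounded ones. Moreover, let $H$ be infinite-dimensional and let $\{\beta_n\}$ and $\{\varepsilon_n\}$ be prescribed. Among deterministic methods that access $T$ only through such steps, one converging to a zero for all such $T$ and all admissible errors exists if and only if $\sum_{n:\,\varepsilon_n^2\le\delta\beta_n}\min\{1,\beta_n,\varepsilon_n^{-2}\}=\infty$ for every $\delta>0$. The criterion is the same for weak and for strong convergence.

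## 1. Introduction and preliminaries

Throughout, $H$ denotes a real Hilbert space. For pairs $W=(p,q)$ and $W'=(p',q')$ in $H\times H$, write
$$[W,W']=\langle p-p',q-q'\rangle. \tag{1.1}$$
An operator $T\subset H\times H$ is *monotone* if this quantity is nonnegative for all $W,W'\in T$, and *maximal monotone* if it also has no proper monotone extension. The following facts can be found in [1].

- (i) Every monotone operator has a maximal monotone extension.
- (ii) If $T$ is maximal monotone and $t>0$, the resolvent $J_t=(I+tT)^{-1}$ is single-valued and defined on all of $H$.
- (iii) If $T$ is maximal monotone and $Q:H\to H$ is bounded, linear, and monotone, then $T+Q$ is maximal monotone.
- (iv) If $T$ is maximal monotone, $q_n\in Tp_n$, $p_n\to p$ weakly, and $q_n\to q$ strongly, then $q\in Tp$.

From now on $T$ is maximal monotone and the closed convex set $Z=T^{-1}0$ is nonempty. We write $P_\Omega$ for the metric projection onto a closed convex set $\Omega$.

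Approximate proximal point algorithms look for a point of $Z$ by choosing *centers* $x_n$ and solving
$$x_n+e_n\in\bar x_n+\beta_nT\bar x_n,\qquad n\ge0, \tag{1.2}$$
where $\beta_n>0$ and $e_n$ is an error. We always put $v_n=(x_n+e_n-\bar x_n)/\beta_n\in T\bar x_n$.

For $x_{n+1}=\bar x_n$, Rockafellar [2] proved weak convergence when $\inf\beta_n>0$ and $\sum\|e_n\|<\infty$. By Güler [3], the convergence need not be strong. Strongly convergent modifications were found by Kamimura and Takahashi [4] and Xu [5] for summable errors, and by Solodov and Svaiter [6] for relative errors. Cho, Kang, and Zhou [7] asked whether summability can be weakened. For a closed convex set $\Omega\supset\operatorname{dom}T$ and $u\in\Omega$, they considered
$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_\Omega(\bar x_n-e_n). \tag{1.3}$$
Their Theorem 2.1 states that $x_n\to P_Zu$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\to\infty$, and $\sum\|e_n\|^2<\infty$.

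For related schemes, Boikanyo and Moroşanu [8] and Wang and Cui [9] later allowed $\|e_n\|=o(\alpha_n)$, the latter assuming only $\inf\beta_n>0$ on the proximal parameters. With suitable $\alpha_n$, this covers any given error sequence tending to zero. Bounded and unbounded error sequences appear in [10–12], but they are multiplied by a vanishing coefficient before entering the resolvent, and the product tends to zero. Thus, in all these theorems, the error actually present in (1.2) tends to zero. Zaslavski [13] and Le, Mordukhovich, and Théra [14] treat persistent errors, in other error models, and obtain approximate solutions. Two questions remain.

*Question 1.* Can an algorithm based on (1.2) converge strongly to an exact zero of every $T$ when the errors do not tend to zero?

*Question 2.* For which parameters $\beta_n$ and tolerances $\|e_n\|\le\varepsilon_n$ does a convergent algorithm exist at all?

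Theorem 2.1 and Corollary 2.2 answer Question 1. We keep the equation (1.2), the assumption $\beta_n\to\infty$, and the limit $P_Zu$ of [7]. By changing the update (1.3), we replace square summability with
$$\frac{\varepsilon_n^2}{\beta_n}\to0,\qquad\sum_{n=0}^\infty\frac1{1+\varepsilon_n^2}=\infty. \tag{1.4}$$
Theorem 2.5 answers Question 2 for deterministic methods in infinite-dimensional spaces, for arbitrary sequences $\beta_n>0$ and $\varepsilon_n\ge0$. We need four lemmas.

**Lemma 1.1** (Bruck [15]). *For every $u\in H$, $J_tu\to P_Zu$ strongly as $t\to\infty$.*

Given $\{\alpha_n\}\subset[0,1]$ and a real sequence $\{c_k\}$, put
$$\pi_{k,n}=\prod_{j=k+1}^n(1-\alpha_j)\quad(-1\le k\le n),\qquad S_n[c_k]=\sum_{k=0}^n\pi_{k,n}c_k.$$

**Lemma 1.2.** *Suppose that $\sum\alpha_n=\infty$.*

- (i) *$\pi_{k,n}\to0$ for each fixed $k$, and $S_n[\alpha_k]=1-\pi_{-1,n}$.*
- (ii) *If real numbers $a_n$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+c_n$ for all $n$, then $a_{n+1}\le\pi_{-1,n}a_0+S_n[c_k]$.*
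- (iii) *Changing finitely many $c_k$ changes $S_n[c_k]$ by $o(1)$. If $c_k=o(\alpha_k)$ or $\sum|c_k|<\infty$, then $S_n[c_k]\to0$.*

*Proof.* Part (i) follows from $1-\alpha\le\exp(-\alpha)$ and $\alpha_k\pi_{k,n}=\pi_{k,n}-\pi_{k-1,n}$. Part (ii) follows by induction. For (iii), split the sum at a large fixed index and use (i). □

The next inequality is the one behind [7, Lemma 1.3].

**Lemma 1.3.** *If $a,b,e\in H$ and $\langle a,b+e-a\rangle\ge0$, then*
$$\|a-e\|^2\le\|b\|^2-\|a-b\|^2+\|e\|^2.$$

*Proof.* The right side minus the left side equals $2\langle a,b+e-a\rangle$. □

**Lemma 1.4.** *Let $L$ be a Hilbert space, $G\subset L\times L$ monotone, and $Q:L\to L$ bounded, linear, and monotone. For $w\in L$ and $\beta>0$, there is $(p,q)\in L\times L$ such that $G\cup\{(p,q)\}$ is monotone and $p+\beta(q+Qp)=w$.*

*Proof.* Extend $G$ to a maximal monotone operator $M$ on $L$ and apply the resolvent of $M+Q$ to $w$. □

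## 2. The main results

In the following algorithm the anchor $u$ enters the center with weight $1/\alpha_n$ instead of $\alpha_n$. Neither a projection nor knowledge of $e_n$ is required.

**Theorem 2.1.** *Let $T$ be a maximal monotone operator on $H$ with $Z=T^{-1}0\neq\emptyset$. Let $u,y_0\in H$, $\{\alpha_n\}\subset(0,1]$, and*
$$x_n=y_n+\frac1{\alpha_n}(u-y_n),\qquad y_{n+1}=(1-\alpha_n)y_n+\alpha_n\bar x_n,\qquad n\ge0, \tag{2.1}$$
*where $\bar x_n$ satisfies (1.2). Assume that*

- (i) *$\sum\alpha_n=\infty$;*
- (ii) *$\alpha_n\beta_n\to\infty$;*
- (iii) *$S_n[\alpha_k^2\|e_k\|^2]\to0$, which holds if $\alpha_n\|e_n\|^2\to0$ or $\sum\alpha_n^2\|e_n\|^2<\infty$.*

*Then $\{y_n\}$ converges strongly to $z=P_Zu$.*

*Proof.* Put $t_n=\alpha_n\beta_n$ and $g_n=\langle v_n,\bar x_n-z\rangle$. By monotonicity, $g_n\ge0$. Multiplying $x_n+e_n=\bar x_n+\beta_nv_n$ by $\alpha_n$ and using (2.1), we get
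$$y_{n+1}-u=\alpha_ne_n-t_nv_n. \tag{2.2}$$

*Claim 1.* For all $n\ge0$,
$$\|y_{n+1}-u\|^2+2\alpha_nt_ng_n\le(1-\alpha_n)\|y_n-u\|^2+\alpha_n\|z-u\|^2+\alpha_n^2\|e_n\|^2. \tag{2.3}$$

Let $m_n=(1-\alpha_n)y_n+\alpha_nz=y_{n+1}-\alpha_n(\bar x_n-z)$. By (2.2),
$$\begin{aligned}\|m_n-u\|^2&=\|y_{n+1}-u\|^2-2\alpha_n\langle\alpha_ne_n-t_nv_n,\bar x_n-z\rangle+\alpha_n^2\|\bar x_n-z\|^2\\&=\|y_{n+1}-u\|^2+2\alpha_nt_ng_n+\alpha_n^2\|\bar x_n-z-e_n\|^2-\alpha_n^2\|e_n\|^2.\end{aligned}$$
By convexity, the left side is at most $(1-\alpha_n)\|y_n-u\|^2+\alpha_n\|z-u\|^2$. This gives (2.3).

*Claim 2.* $\limsup\|y_n-u\|\le\|z-u\|$, $v_n\to0$, and $S_n[\alpha_kg_k]\to0$.

From (2.3) and Lemma 1.2,
$$\|y_{n+1}-u\|^2+2S_n[\alpha_kt_kg_k]\le\pi_{-1,n}\|y_0-u\|^2+\|z-u\|^2+S_n[\alpha_k^2\|e_k\|^2]. \tag{2.4}$$
The right side tends to $\|z-u\|^2$, which proves the first assertion. Condition (iii) implies $\alpha_ne_n\to0$. Hence $\{t_nv_n\}$ is bounded by (2.2), and $v_n\to0$ by (ii). Finally, (2.4) and Lemma 1.2(iii) give, for every $N$,
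$$\limsup_{n\to\infty}S_n[\alpha_kg_k]\le\frac{\|z-u\|^2}{2\inf_{k\ge N}t_k}.$$
Letting $N\to\infty$ proves the third assertion.

*Claim 3.* Every weak subsequential limit $y$ of $\{y_n\}$ lies in $Z$.

Fix $(p,q)\in T$. Monotonicity gives
$$\langle q,\bar x_n-p\rangle\le\langle v_n,\bar x_n-p\rangle\le g_n+\|v_n\|\|z-p\|.$$
Thus $a_n=\langle q,y_n-p\rangle$ satisfies
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_ng_n+\alpha_n\|v_n\|\|z-p\|.$$
By Claim 2 and Lemma 1.2, $\limsup a_n\le0$. Therefore $[(y,0),(p,q)]\ge0$ for every $(p,q)\in T$, and maximality gives $0\in Ty$.

*Claim 4.* $y_n\to z$ strongly.

By Claims 2 and 3, $\{y_n\}$ is bounded, and each of its weak subsequential limits is a point $y\in Z$ with $\|y-u\|\le\|z-u\|$. So $y=z$, and $y_n\to z$ weakly. Since $\limsup\|y_n-u\|\le\|z-u\|$, the convergence is strong. □

**Corollary 2.2.** *Let $\beta_n\to\infty$ and let $\varepsilon_n\ge0$ satisfy (1.4). Put*
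$$r_n=\frac1{1+\varepsilon_n^2},\qquad\alpha_n=r_n\min\Big\{1,\ \frac1{r_0+\dots+r_n}+\frac1{\sqrt{r_n\beta_n}}\Big\}.$$
*Then the sequence $\{y_n\}$ in (2.1) converges strongly to $P_Zu$ whenever $\|e_n\|=O(1+\varepsilon_n)$. In particular, the choice $\varepsilon_n\equiv1$ gives convergence for every bounded error sequence.*

*Proof.* We have $r_n\beta_n\to\infty$ and $\sum r_n=\infty$. Thus $\alpha_n/r_n\to0$, and so $\alpha_n\|e_n\|^2\to0$. For large $n$, we have $\alpha_n\beta_n\ge\sqrt{r_n\beta_n}$ and $\alpha_n\ge r_n/(r_0+\dots+r_n)$. The last terms have infinite sum by the Abel–Dini theorem, so Theorem 2.1 applies. □

*Remark 2.3.* The update (1.3) cannot tolerate such errors. For $T=I$, $\Omega=H$, and $e_n\equiv e\neq0$, it reads
$$x_{n+1}+e=\alpha_n(u+e)+\frac{1-\alpha_n}{1+\beta_n}(x_n+e),$$
so $x_n\to-e\notin Z$ when $\alpha_n\to0$ and $\beta_n\to\infty$.

The center in (2.1) is suggested by the classical resolvent identity $J_{\alpha\beta}u=J_\beta\big(J_{\alpha\beta}u+\alpha^{-1}(u-J_{\alpha\beta}u)\big)$. The averaging step and Claim 1 are modeled on the conditional gradient methods of Frank and Wolfe [16] and Gilbert [17]. The centers $x_n$ are unbounded in general, and only $\{y_n\}$ is claimed to converge.

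To handle bounded $\beta_n$ in Question 2, we use (1.3) with shifted indices. Case (a) of the next auxiliary result contains [7, Theorem 2.1] (take $\alpha_0=0$). It combines that theorem with the type of assumptions used in [9]. Case (b) is the one needed later.

**Proposition 2.4.** *Let $\Omega\supset\operatorname{dom}T$ be closed and convex, let $u,y_0\in H$, and let*
$$x_n=\alpha_nu+(1-\alpha_n)y_n,\qquad y_{n+1}=P_\Omega(\bar x_n-e_n), \tag{2.5}$$
*where $\bar x_n$ satisfies (1.2). Assume that $\{\alpha_n\}\subset[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $E_n:=S_n[\|e_k\|^2]\to0$. Assume also one of the following:*

- (a) *$\inf\beta_n>0$;*
- (b) *there are $0=n_0<n_1<\cdots$ and $\tau_j\to\infty$ such that $\beta_n=\tau_j\alpha_n$ for $n_j\le n<n_{j+1}$, and $\sum_{n_j\le n<n_{j+1}}\alpha_n\ge1$.*

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $z=P_Zu$.*

*Proof.* Since $\alpha_n\to0$, it suffices to treat $\{y_n\}$.

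(a) Lemma 1.3 with $a=\bar x_n-z$ and $b=x_n-z$ gives
$$\|y_{n+1}-z\|^2\le\|x_n-z\|^2-\|x_n-\bar x_n\|^2+\|e_n\|^2.$$
By convexity of $\|\cdot\|^2$ and Lemma 1.2, $\{y_n\}$ and $\{x_n\}$ are bounded. Put $c_n=2\alpha_n\langle u-z,x_n-z\rangle-\|x_n-\bar x_n\|^2$. Expanding the squared norm of $(1-\alpha_n)(y_n-z)=(x_n-z)-\alpha_n(u-z)$, we also obtain
$$\|y_{n+1}-z\|^2\le(1-\alpha_n)\|y_n-z\|^2+c_n+\|e_n\|^2.$$

Fix $\eta>0$ and suppose that $c_n>\eta\alpha_n$ along a subsequence. Along it, $\langle u-z,x_n-z\rangle>\eta/2$ and $\|x_n-\bar x_n\|^2=O(\alpha_n)\to0$. Since $\|e_n\|^2\le E_n\to0$, also $v_n\to0$ along it. By fact (iv), a weak subsequential limit $p$ of these $x_n$ lies in $Z$. But $\langle u-z,p-z\rangle\ge\eta/2$, which contradicts $z=P_Zu$. Hence $c_n\le\eta\alpha_n$ eventually, and Lemma 1.2 gives $\limsup\|y_n-z\|^2\le\eta$. As $\eta$ is arbitrary, $y_n\to z$.

(b) Let $z_j=J_{\tau_j}u\in\Omega$ and $n_j\le n<n_{j+1}$. Then $\alpha_n(u-z_j)\in\beta_nTz_j$. For $a=\bar x_n-z_j$ and $b=(1-\alpha_n)(y_n-z_j)$ we have $b+e_n-a=\beta_nv_n-\alpha_n(u-z_j)$. So monotonicity and Lemma 1.3 give
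$$\|y_{n+1}-z_j\|^2\le(1-\alpha_n)\|y_n-z_j\|^2+\|e_n\|^2.$$
Iterating from $n_j$ and using the triangle inequality, we obtain
$$\|y_{n+1}-z\|\le\pi_{n_j-1,n}^{1/2}\|y_{n_j}-z\|+\omega_j,\qquad\omega_j=2\|z_j-z\|+\sup_{k\ge n_j}E_k^{1/2}. \tag{2.6}$$
By Lemma 1.1, $\omega_j\to0$. Taking $n=n_{j+1}-1$ gives $\|y_{n_{j+1}}-z\|\le\exp(-1/2)\|y_{n_j}-z\|+\omega_j$. Thus $y_{n_j}\to z$, and (2.6) gives $y_n\to z$. □

Now fix sequences $\beta_n>0$ and $\varepsilon_n\ge0$. A *method* is any rule that assigns a center $x_n$ and an output $y_n$ to each history $(\bar x_k,e_k)_{k<n}$. The rule may depend on the two fixed sequences and need not be continuous, but it receives no other information about $T$. A *run on $T$* is any sequence produced by the rule in which (1.2) holds and $\|e_n\|\le\varepsilon_n$ for all $n$. We set $0^{-2}=\infty$.

**Theorem 2.5.** *Let $H$ be infinite-dimensional, $\{\beta_n\}\subset(0,\infty)$, and $\{\varepsilon_n\}\subset[0,\infty)$. With $T$ ranging over all maximal monotone operators on $H$ that have a zero, the following are equivalent.*

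(a) *For every $\delta>0$,*
$$\sum_{n:\ \varepsilon_n^2\le\delta\beta_n}\min\{1,\beta_n,\varepsilon_n^{-2}\}=\infty. \tag{2.7}$$

(b) *For each $u\in H$, some method has $y_n\to P_{T^{-1}0}u$ strongly in every run on every $T$.*

(c) *Some method has $\{y_n\}$ weakly convergent to a zero of $T$ in every run on every $T$.*

(d) *Some method has $\operatorname{dist}(y_n,T^{-1}0)\to0$ in every run on every $T$.*

*The implication (a)⇒(b) holds in every real Hilbert space.*

*Proof.* Clearly (b) implies (c) and (d). Put $\rho_n=\min\{1,\beta_n,\varepsilon_n^{-2}\}$.

*Claim 1.* (a) implies (b).

We select finite index sets $K_j$ with $\max K_j<\min K_{j+1}$ and iterate only along their union. At every other step, the answer is ignored and the output is left unchanged. Let $I_j=\{n:j^2\varepsilon_n^2\le\beta_n\}$ for $j\ge1$.

Suppose first that $\sum_{n\in I_j,\,\beta_n\ge j}\rho_n=\infty$ for every $j$. Choose $K_j\subset\{n\in I_j:\beta_n\ge j\}$ with $\sum_{K_j}\rho_n\ge1$. Along $\bigcup K_j$ we have $\beta_n\to\infty$, and (1.4) holds because $\rho_n\le2/(1+\varepsilon_n^2)$. So Corollary 2.2 applies.

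Otherwise $\sum_{n\in I_m,\,\beta_n\ge m}\rho_n<\infty$ for some $m$. For $j\ge m$ we have $I_j\subset I_m$, so (a) gives $\sum_{n\in I_j,\,\beta_n<m}\beta_n=\infty$. For these $j$, choose $K_j\subset\{n\in I_j:\beta_n<m\}$ with $\sum_{K_j}\beta_n\ge j$, and put $\alpha_n=\beta_n/j$ on $K_j$. Then $\alpha_n\le m/j$ and $\varepsilon_n^2\le\alpha_n/j$ on $K_j$, and $\sum_{K_j}\alpha_n\ge1$. So Proposition 2.4(b) applies with $\Omega=H$. This proves Claim 1.

For the rest of the proof, suppose that the sum in (2.7) is finite for some $\delta>0$, and fix a method. We construct a single run that belongs to two operators whose zero sets are at distance at least $1$. The device of choosing a new orthogonal direction after each query goes back to Nemirovsky and Yudin [18].

Put $\kappa=\delta/4$ and partition the indices into
$$A=\{n:\varepsilon_n^2>\delta\beta_n\},\qquad B=\{n\notin A:\rho_n=\varepsilon_n^{-2}\},\qquad C=\{n:n\notin A\cup B\}.$$
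On $B$ we have $\varepsilon_n\ge1$, and on $C$ we have $\rho_n=\min\{1,\beta_n\}$. Therefore
$$\sum_{n\in B}\varepsilon_n^{-2}<\infty,\qquad\sum_{n\in C}\beta_n<\infty,\qquad\beta_n^{-1}\le\delta\quad(n\in B). \tag{2.8}$$

Fix a unit vector $h$, and let $L_0=\{0\}$. When the method has chosen $x_n$, write $x_n=s_nh+w_n$ with $w_n\perp h$. Put $L_n'=L_n+\mathbb Rw_n$, choose a unit vector $h_n$ orthogonal to $h$ and to $L_n'$, and put $L_{n+1}=L_n'+\mathbb Rh_n$. Define
$$Qx=\sum_{k\in B}\beta_k^{-1}\langle x,h_k\rangle h_k.$$
This operator is linear, self-adjoint, monotone, and bounded by (2.8). It leaves $L_n'$ and $L_{n+1}$ invariant. Its restrictions to these spaces do not depend on the later vectors $h_k$, $k>n$, so they are available at step $n$.

At step $n$ we will choose $e_n$ and $W_n=(p_n,q_n)\in L_{n+1}\times L_{n+1}$ with
$$p_n+\beta_n(q_n+Qp_n)=w_n+e_n,\qquad\|e_n\|\le\varepsilon_n. \tag{2.9}$$
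We then put $\xi_n=P_{[-1,1]}s_n$ and $\nu_n=(s_n-\xi_n)/\beta_n$, and return $\bar x_n=\xi_nh+p_n$ and $e_n$ to the method. With $\bar q_n=\nu_nh+q_n$, this gives
$$x_n+e_n=\bar x_n+\beta_n(\bar q_n+Q\bar x_n),\qquad\nu_n(\xi_n-s)\ge0\quad(|s|\le1). \tag{2.10}$$

*Claim 2.* These choices can be made, together with vectors $c_n,d_n\in L_n$, so that
$$[W_j,W_k]\ge0,\qquad[W_k,(c_n,0)]\ge0,\qquad[W_k,(c_n,d_n)]\ge\kappa\qquad(j,k<n). \tag{2.11}$$

Start with $c_0=d_0=0$, and assume (2.11) at stage $n$. We will alter at most one of $c_n,d_n$, and only by a multiple of $h_n$. This does not change the brackets in (2.11) with $k<n$. So only the inequalities involving $W_n$ need to be checked.

If $n\in A\cup B$, apply Lemma 1.4 in $L_n'$ to the monotone set
$$G=\{W_k:k<n\}\cup\{(c_n,0),(c_n,d_n)\}.$$
We obtain $W=(p,q)$ such that $p+\beta_n(q+Qp)=w_n$ and $[W,W']\ge0$ for all $W'\in G$. Set $e_n=\varepsilon_nh_n$ and $c_{n+1}=c_n$.

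For $n\in A$, take
$$W_n=\Big(p+\frac{\varepsilon_n}2h_n,\ q+\frac{\varepsilon_n}{2\beta_n}h_n\Big),\qquad d_{n+1}=d_n.$$
Since $Qh_n=0$, (2.9) holds. Also $[W_n,W']=[W,W']+\varepsilon_n^2/(4\beta_n)\ge\kappa$ for all $W'\in G$.

For $n\in B$, take
$$W_n=\Big(p+\frac{\varepsilon_n}2h_n,\ q\Big),\qquad d_{n+1}=d_n-\frac{2\kappa}{\varepsilon_n}h_n.$$
Since $\beta_nQh_n=h_n$, (2.9) holds. Also $[W_n,W']=[W,W']\ge0$ for all $W'\in G$, and
$$[W_n,(c_n,d_{n+1})]=[W,(c_n,d_n)]+\kappa\ge\kappa.$$

For $n\in C$, let $a=\sqrt{\kappa\beta_n}$ and take
$$e_n=0,\qquad c_{n+1}=c_n+2ah_n,\qquad d_{n+1}=d_n,\qquad R=\Big(c_n+ah_n,\ d_n-\frac a{\beta_n}h_n\Big).$$
The set $\{W_k:k<n\}\cup\{(c_{n+1},0),R\}$ is monotone, because
$$[W_k,R]=[W_k,(c_n,d_n)]-\kappa\ge0,\qquad[R,(c_{n+1},0)]=\kappa.$$
Lemma 1.4 in $L_{n+1}$ gives a pair $W_n$ that satisfies (2.9) and has a nonnegative bracket with every member of this set. Let $\theta=\langle p_n,h_n\rangle$. Since $Qh_n=0$ and $w_n\perp h_n$, (2.9) gives $\langle q_n,h_n\rangle=-\theta/\beta_n$. Hence
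$$[W_n,(c_{n+1},d_n)]-[W_n,R]=\frac{-\theta(\theta-2a)+(\theta-a)^2}{\beta_n}=\kappa.$$
Thus (2.11) holds at stage $n+1$ in all three cases.

*Claim 3.* The sequence just constructed is a run on each of two maximal monotone operators $T_\sigma$, $\sigma=\pm1$, that have zeroes.

By (2.8), $\{c_n\}$ and $\{d_n\}$ converge strongly to
$$c=\sum_{n\in C}2\sqrt{\kappa\beta_n}\,h_n,\qquad d=-\sum_{n\in B}\frac{2\kappa}{\varepsilon_n}h_n.$$
We have $Qc=Qh=0$, and $c,d,h$ are mutually orthogonal. Passing to the limit, (2.11) holds for all $j,k$ with $c,d$ in place of $c_n,d_n$. Put
$$X_n=(\bar x_n,\bar q_n),\qquad U_\sigma=(c+\sigma h,0),\qquad V_\sigma=\Big(c+\frac\sigma2h,\ d-\frac{\sigma\kappa}2h\Big).$$
By (2.10), (2.11), and $|\xi_n|\le1$,
$$\begin{aligned}[X_n,X_k]&=[W_n,W_k]+(\xi_n-\xi_k)(\nu_n-\nu_k)\ge0,\\ [X_n,U_\sigma]&=[W_n,(c,0)]+(\xi_n-\sigma)\nu_n\ge0,\\ [X_n,V_\sigma]&=[W_n,(c,d)]+\Big(\xi_n-\frac\sigma2\Big)\Big(\nu_n+\frac{\sigma\kappa}2\Big)\ge\kappa-\frac{3\kappa}4>0.\end{aligned}$$
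Also $[U_\sigma,V_\sigma]=\kappa/4$. So, for each $\sigma$, the set $\{X_n:n\ge0\}\cup\{U_\sigma,V_\sigma\}$ has a maximal monotone extension $M_\sigma$. The operator $T_\sigma=M_\sigma+Q$ is maximal monotone and has the zero $c+\sigma h$. By (2.10), the equation (1.2) holds for $T_\sigma$ at every step.

*Claim 4.* Every zero $y$ of $T_\sigma$ satisfies $\sigma\langle y,h\rangle\ge1/2$.

Since $(y,-Qy)\in M_\sigma$, we have $0\le[(y,-Qy),U_\sigma]=-\langle y,Qy\rangle$. Therefore $y\perp h_k$ for all $k\in B$, so that $Qy=0$ and $y\perp d$. It follows that
$$0\le[(y,0),V_\sigma]=\frac\kappa2\Big(\sigma\langle y,h\rangle-\frac12\Big).$$

By Claim 4, the zero sets of $T_1$ and $T_{-1}$ are at distance at least $1$. The outputs $y_n$ are the same for both operators, so the method satisfies neither (c) nor (d). Hence each of (c) and (d) implies (a). □

**Corollary 2.6.** *Let $H$ be infinite-dimensional.*

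- (i) *For a constant tolerance $\varepsilon_n\equiv\varepsilon>0$, the statements of Theorem 2.5 hold if and only if $\sup\beta_n=\infty$.*
- (ii) *For $\varepsilon_n=(n+1)^a$ and $\beta_n=(n+1)^b$ with $a,b\in\mathbb R$, they hold if and only if $2a<b$, $a\le1/2$, and $b\ge-1$.*

*Proof.* In (i), for fixed $\delta$, the terms of (2.7) are bounded away from zero. So the sum diverges exactly when $\beta_n\ge\varepsilon^2/\delta$ for infinitely many $n$. In (ii), if $2a\ge b$, the sum is empty for $\delta<1$. If $2a<b$, it contains all but finitely many of the terms $(n+1)^{-\max\{0,-b,2a\}}$. □

*Remark 2.7.* The necessity of (2.7) concerns the class of all $T$, and smaller classes can allow larger errors. For example, let $\operatorname{dom}T$ be bounded, $\beta_n\to\infty$, and $\|e_n\|\le\varepsilon_n=o(\beta_n)$. In (2.1), take $\alpha_n=1/(n+1)$ and replace the center with $x_n=y_n+\gamma_n(u-y_n)$, where $\gamma_n=\sqrt{\beta_n(1+\varepsilon_n)}$.

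Then $\{\bar x_n\}$ and $\{y_n\}$ are bounded, $\beta_n/\gamma_n\to\infty$, and $(\beta_n/\gamma_n)v_n=u-y_n+o(1)$. So $v_n\to0$ and $g_n\to0$, while $g_n\ge0$ gives $\langle y_n-u,\bar x_n-z\rangle\le o(1)$. Consequently,
$$\begin{aligned}\|y_{n+1}-u\|^2&\le\|y_n-u\|^2+2\alpha_n\langle y_n-u,z-y_n\rangle+o(\alpha_n)\\&\le(1-\alpha_n)\|y_n-u\|^2+\alpha_n\|z-u\|^2+o(\alpha_n).\end{aligned}$$
Thus Claim 2 in the proof of Theorem 2.1 holds, and Claims 3 and 4 there give $y_n\to P_Zu$.

## 3. Applications

We turn to convex minimization. If $f:H\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous, then $\partial f$ is maximal monotone and its zeroes are the minimizers of $f$ [1]. For $T=\partial f$, (1.2) becomes
$$\bar x_n=\operatorname*{arg\,min}_{x\in H}\Big\{f(x)+\frac1{2\beta_n}\|x-x_n-e_n\|^2\Big\}. \tag{3.1}$$

**Theorem 3.1.** *Let $f$ be proper, convex, and lower semicontinuous, and suppose that it has a minimizer. Let $u\in H$ and $f(y_0)<\infty$. Define $\{y_n\}$ by (2.1) and (3.1), and assume conditions (i)–(iii) of Theorem 2.1. Then $\{y_n\}$ converges strongly to the minimizer $z$ nearest to $u$, and $f(y_n)\to f(z)$.*

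*Proof.* The first assertion is Theorem 2.1. Since $v_n\in\partial f(\bar x_n)$, we have $f(\bar x_n)-f(z)\le g_n$. By convexity,
$$0\le f(y_{n+1})-f(z)\le(1-\alpha_n)\big(f(y_n)-f(z)\big)+\alpha_ng_n.$$
Now use Lemma 1.2 and the relation $S_n[\alpha_kg_k]\to0$ proved in Theorem 2.1. □

When $\inf\beta_n>0$, and in particular when $\beta_n\to\infty$, minimization problems allow no larger errors than general inclusions.

**Theorem 3.2.** *Let $H$ be infinite-dimensional and $\inf\beta_n>0$. Then Theorem 2.5 remains true when $T$ ranges only over the subdifferentials of continuous convex functions $f:H\to\mathbb R$ that have a minimizer.*

*Proof.* Only the necessity of (2.7) needs proof. Suppose that it fails for some $\delta$, fix a method, and define $A,B,C$ as before. By (2.8), $C$ is finite, so $C\subset\{0,\dots,m-1\}$ for some $m\ge1$. Choose $0<\tau\le\min\{1,\delta/4\}$ with $\tau\beta_n\le1/2$ for $n<m$. For $i\ge m$, put $b_i=1/\varepsilon_i$ if $i\in B$ and $b_i=0$ if $i\in A$. Then $\sum b_i^2<\infty$.

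Given an orthonormal system $h,h_0,h_1,\dots$, write $s=\langle x,h\rangle$, $\zeta_i=\langle x,h_i\rangle$, and $r^\pm=\max\{\pm r,0\}$. For $\sigma=\pm1$, define
$$\begin{aligned}F(x)&=\frac\tau4(|s|-1)^++\tau\max_{i<m}(m-i-\zeta_i)^++\sum_{i\ge m}\Big(\frac{\zeta_i^2}{2\beta_i}+b_i\zeta_i^-\Big),\\ \ell_\sigma(x)&=\frac\tau4(1-\sigma s)-\sum_{i\ge m}b_i\zeta_i,\qquad f_\sigma=\max\{F,\ell_\sigma\}.\end{aligned}$$
Each $f_\sigma$ is continuous, convex, and nonnegative, and it vanishes at $\sigma h+m\sum_{i<m}h_i$. At any minimizer, $F=0$ and $\ell_\sigma\le0$, whence $\zeta_i=0$ for $i\ge m$ and $\sigma s\ge1$. So the two sets of minimizers are at distance at least $2$. Moreover,
$$F(x)-\ell_\sigma(x)\ge-\frac\tau2+\tau\max_{i<m}(m-i-\zeta_i)^++\sum_{i\ge m}\Big(\frac{\zeta_i^2}{2\beta_i}+b_i\zeta_i^+\Big). \tag{3.2}$$

It remains to construct a common run. Fix $h$. At step $n$, choose a unit vector $h_n$ orthogonal to $h,h_0,\dots,h_{n-1}$ and to $x_0,\dots,x_n$. Put $e_n=0$ if $n<m$ and $e_n=\varepsilon_nh_n$ otherwise. Define $\bar x_n$ by (3.1) with $f=F$.

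We must check that $\bar x_n$ does not depend on the later vectors $h_i$, $i>n$, all of which are orthogonal to $x_n+e_n$. The minimization splits into separate problems for $s$, for the block $(\zeta_i)_{i<m}$, for each $\zeta_i$ with $i\ge m$, and for the orthogonal complement of the system. From now on, let $\zeta_i$ denote the coordinates of $\bar x_n$.

For $i>n$ with $i\ge m$, the scalar problem gives $\zeta_i=0$. If $n<m$, the optimality condition for the block gives $\zeta_i=\tau\beta_n\lambda_i$ for $n\le i<m$, where $\lambda_i\in[0,1]$ and $\lambda_i=0$ unless $i$ maximizes $m-i-\zeta_i$. These $\zeta_i$ lie in $[0,1/2]$, so
$$m-n-\zeta_n\ge m-n-\tfrac12>m-i-\zeta_i\qquad(n<i<m).$$
Hence $\zeta_i=0$ for all $i>n$ in every case. Thus $\bar x_n-x_n$ is a combination of $h,h_0,\dots,h_n$ whose coefficients are determined at step $n$, as required.

Finally, evaluate (3.2) at $\bar x_n$. If $n<m$, then $\tau(m-n-\zeta_n)\ge\tau/2$. If $n\ge m$, then $\zeta_n=\varepsilon_n/2$. In that case $\zeta_n^2/(2\beta_n)>\delta/8\ge\tau/2$ for $n\in A$, and $b_n\zeta_n=1/2\ge\tau/2$ for $n\in B$. So $f_\sigma(\bar x_n)=F(\bar x_n)$ for all $n$. Since $f_\sigma\ge F$, this gives $\partial F(\bar x_n)\subset\partial f_\sigma(\bar x_n)$. The constructed sequence is therefore a run on both $\partial f_1$ and $\partial f_{-1}$, and the method satisfies neither (c) nor (d). □
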